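\documentclass[a4paper]{article}
\usepackage[top=2.25cm,bottom=2.25cm,left=2.0cm,right=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\mini}{minimize}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Boundedness and divergence of penalty parameters in an augmented Lagrangian method for convex optimization with priority constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

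\begin{document}
\maketitle

\begin{abstract}
Yamakawa, Yamanaka, and Yamashita solve convex problems with two priority levels of possibly inconsistent constraints by an augmented Lagrangian method. It recomputes a shift of the constraints at every iteration, using a weight ratio $\eta^{(k)}\to\infty$, and multiplies the penalty parameter by $\gamma$ whenever the residual fails to shrink by a factor $\tau$. They observe numerically that this parameter stabilizes. We study how far the observation can be made a theorem when the subproblems are solved exactly. For a strongly convex objective with conflicting levels and Slater's condition, a bounded penalty parameter forces $\eta^{(k)}\ge c\tau^{-k}$. Conversely, let $\eta^{(k)}=\eta^{(0)}\beta^k$ with $\beta>\max\{1/\tau,\gamma\}$, and let the multiplier safeguard be large enough. Then the penalty parameter is bounded on every convex piecewise linear-quadratic problem that has a hierarchically optimal solution, with no constraint qualification. When $\gamma\tau\le1$, the exact condition for this class is therefore $\beta>1/\tau$. The original network experiment violates it: continued in exact arithmetic, its penalty parameter grows like $5^{k/2}$. We also show that $\beta>1/\tau$ is not sufficient for every $\gamma$, and that no rule for choosing the weights is sufficient for all smooth convex objectives.
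\end{abstract}

\section{Introduction}
This paper concerns the convex optimization problem
\begin{align}\label{p0}
\begin{aligned}
&\mini_{x\in\R^n} && f(x)\\
&\text{subject to} && A_1x-b_1=0,\quad A_2x-b_2=0,
\end{aligned}\tag{$\mathrm{P}_0$}
\end{align}
with $f\colon\R^n\to\R\cup\{+\infty\}$, $A_i\in\R^{m_i\times n}$, and $b_i\in\R^{m_i}$. The equations may be inconsistent, and the first block has priority over the second. Inequality constraints enter through $\dom f$.

Yamakawa, Yamanaka, and Yamashita~\cite{YYY} restore feasibility by a \emph{hierarchically optimal shift}, which minimizes the violations of the two blocks in order. At iteration $k$, their method approximates this shift by weighted least squares, with weight ratio $\eta^{(k)}$, and takes one augmented Lagrangian step on the shifted problem. The penalty parameter is kept if the residual has shrunk by a factor $\tau\in(0,1)$, and is multiplied by $\gamma>1$ otherwise. Under Slater's condition and solvability assumptions, they prove that accumulation points are optimal, however slowly $\eta^{(k)}$ increases to infinity. The advantage that they report over the standard method includes a further property: in their experiment the penalty parameter stops increasing. Their theorems do not cover this property, and they leave local convergence to future work.

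For fixed constraints, boundedness of the penalty parameter is well understood. Under regularity conditions, a large parameter makes the residual contract as fast as desired, so the test is eventually always passed~\cite{ABMS,BFM}. Such contraction estimates are also known without constraint qualifications~\cite{FS,Luque}, in particular for convex quadratic problems~\cite{DG}. Infeasible problems without priorities are treated in~\cite{ACT,CG,DZ}. Andrews, Carpentier, and Sathya~\cite{ACS} impose priorities through two prescribed penalty sequences. Aybat, Ahmadi, and Shanbhag~\cite{AAS} allow the problem data to converge during the run, again with prescribed penalties. To our knowledge, the effect of a moving shift on the adaptive penalty rule has not been analyzed. The classical argument does not apply to it, because a larger penalty parameter does not speed up the decay of the residual caused by the moving shift.

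We obtain three groups of results, all for exactly solved subproblems.
\begin{itemize}
\item First, we prove a lower bound on the weights. If $f$ is strongly convex, the two levels conflict, and Slater's condition holds, then a bounded penalty parameter forces $\eta^{(k)}\ge c\tau^{-k}$ (Theorem~\ref{thm:lower}). If, in addition, $f$ is of class $C^2$, $\eta^{(k)}=\eta^{(0)}\beta^k$, and the multiplier safeguard is large, we determine the growth of the penalty parameter except at two critical values of $\beta$ (Theorem~\ref{thm:law}). The experiment in~\cite{YYY} has $\beta=100/11$ and $1/\tau=10$. Its penalty parameter diverges if the run is continued (Corollary~\ref{cor:network}).

\item Second, we prove a converse for convex piecewise linear-quadratic $f$, a class that includes all convex quadratic problems with linear inequalities. If a hierarchically optimal solution exists, the safeguard is large, and $\beta>\max\{1/\tau,\gamma\}$, then the penalty parameter is bounded (Theorem~\ref{thm:upper}). Slater's condition, strict complementarity, and uniqueness of solutions or multipliers are not needed. When $\gamma\tau\le1$, as in~\cite{YYY}, the condition $\beta>1/\tau$ is necessary and sufficient for boundedness on the whole class (Corollary~\ref{cor:iff}).

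\item Third, two examples limit this converse. For $\tau\le0.8$, the ratio $\beta=\gamma^{1/3}$ fails on some problem of the class, even if it exceeds $1/\tau$ (Theorem~\ref{thm:cycle}). For $C^\infty$ convex objectives, every rule that drives $\eta^{(k)}$ monotonically to infinity fails on some problem in one variable, even if the rule adapts to past iterates (Theorem~\ref{thm:smooth}).
\end{itemize}
For $\gamma\tau>1$, we do not determine the exact threshold for the piecewise linear-quadratic class.

Section~2 describes how the approximate shifts approach their limit. Section~3 states the method and proves the lower bound and its converse. Section~4 contains the examples.

\subsection*{Notation}
We put $m\coloneqq m_1+m_2$ and stack the two blocks into $A\in\R^{m\times n}$ and $b\in\R^m$. Vectors in $\R^m$ are split accordingly, as in $s=(s_1,s_2)$. The norm $\|\cdot\|$ is Euclidean, and $e$ is a vector of ones. For a closed set $C$, the point $\cP_C(z)$ is a point of $C$ nearest to $z$, and $\dist(z,C)$ is the corresponding distance. For convex $C$, we write $\cN_C$ for the normal cone and $\ri C$ for the relative interior. The graph of a set-valued mapping $T$ is $\gph T$. Polyhedra are closed and convex.

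\section{Shifts for problems with priority constraints}
This section recalls the shifts of~\cite{YYY} and establishes two facts about their dependence on the weight ratio.

\subsection{Hierarchically optimal shift and its approximation}
Let $\cS\coloneqq b-A(\dom f)$. The hierarchically optimal shift $s^*$ minimizes $\|s_2\|$ among the minimizers of $\|s_1\|$ over $\cS$. A \emph{hierarchically optimal solution} minimizes $f$ subject to $Ax-b+s^*=0$. The next assumption is in force throughout.

\begin{assumption}\label{as:base}
The function $f$ is closed, proper, and convex, the set $\cS$ is closed, and $s^*$ exists.
\end{assumption}

The last two conditions are automatic if $\dom f$ is a polyhedron. For $\eta>0$, the infeasibility control problem of~\cite{YYY} defines the approximate shift
\[
\bar s(\eta)\coloneqq\argmin_{s\in\cS}\ \eta\|s_1\|^2+\|s_2\|^2 .
\]
Here $\eta$ is the ratio $\sigma_1/\sigma_2$ of the weights used there. By~\cite[Lemma~1 and Theorem~1]{YYY}, the shift $s^*$ is unique and $\bar s(\eta)\to s^*$ as $\eta\to\infty$. Our lower bound uses one more assumption.

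\begin{assumption}\label{as:conflict}
(i) Some $\tilde s\in\cS$ satisfies $\|\tilde s_2\|<\|s_2^*\|$. (ii) Either $s^*\in\ri\cS$ or $s_1^*=0$.
\end{assumption}

\begin{remark}
Item~(i) says that the two levels conflict. If it fails, then $\bar s(\eta)=s^*$ for every $\eta$, and the weights play no role. Since $\ri\cS=b-A(\ri\dom f)$, the first alternative in~(ii) is Slater's condition of~\cite{YYY}. It holds whenever $f$ is finite everywhere.
\end{remark}

\subsection{Asymptotics of the approximate shifts}
For linear least squares, the error of weighting is classically of order $1/\eta$~\cite{VanLoan}. We need the following two versions of this fact.

\begin{lemma}\label{lem:sat}
Under Assumption~\ref{as:conflict}, we have $\liminf_{\eta\to\infty}\eta\|\bar s(\eta)-s^*\|>0$.
\end{lemma}
\begin{proof}
The linear function $s\mapsto(s_1^*)^\top s_1$ attains its minimum over $\cS$ at $s^*$. By item~(ii), it is constant on $\cS$. The optimality condition for $\bar s=\bar s(\eta)$, tested at $\tilde s$, therefore reads
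\[
\eta(\bar s_1-s_1^*)^\top(\tilde s_1-\bar s_1)\ \ge\ \bar s_2^\top(\bar s_2-\tilde s_2)\ \ge\ \|\bar s_2\|(\|\bar s_2\|-\|\tilde s_2\|).
\]
The right-hand side has a positive limit by item~(i), and $\tilde s_1-\bar s_1$ stays bounded.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $\dom f$ be a polyhedron. Then there is a function $\psi$, real analytic near $0$, such that $\psi(0)=0$ and $\bar s(1/t)=s^*+\psi(t)$ for all small $t>0$. Under Assumption~\ref{as:conflict}, $\psi'(0)\ne0$.
\end{lemma}
\begin{proof}
For each nonempty face $F$ of the polyhedron $\cS$, let $s_F(t)$ minimize $\|s_1\|^2+t\|s_2\|^2$ on the affine hull of $F$. It is a rational function of $t>0$. The point $\bar s(1/t)$ equals $s_F(t)$ for the face containing it in its relative interior. Hence it is the best of those points $s_F(t)$ that lie in $\cS$. Membership in $\cS$ and comparison of objective values are sign conditions on finitely many rational functions, and these signs are constant for small $t>0$. Thus $\bar s(1/t)$ is a single rational function for such $t$. It tends to $s^*$, so it has no pole at $0$. The last assertion follows from Lemma~\ref{lem:sat}.
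\end{proof}

\section{Augmented Lagrangian method and its penalty parameter}
Algorithm~\ref{alg} is the method of~\cite{YYY} with exact minimization in Step~2 and no termination criterion. Exact minimizers are admissible there for all tolerances, and they are what the experiments of~\cite{YYY} compute.

\begin{algorithm}[htb]
\caption{(The method of~\cite{YYY} with exact subproblem solutions)}\label{alg}
\begin{algorithmic}[1]
\State Fix $\tau\in(0,1)$, $\gamma>1$, a nonempty compact set $\Gamma=\Gamma_1\times\Gamma_2\subset\R^m$, and a positive nondecreasing sequence $\eta^{(k)}\to\infty$. Fix initial values $\widehat\lambda^{(0)}\in\R^m$, $u^{(0)}>0$, and $\rho^{(0)}>0$.
\For{$k=0,1,2,\dots$}
\State Put $\bar s^{(k)}\coloneqq\bar s(\eta^{(k)})$. \Comment{Step~1}
\State Let $x^{(k+1)}$ minimize $f(x)+(\widehat\lambda^{(k)})^\top(Ax-b+\bar s^{(k)})+\frac{\rho^{(k)}}2\|Ax-b+\bar s^{(k)}\|^2$. \Comment{Step~2}
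\State Put \Comment{Step~3}
\begin{gather*}
r^{(k+1)}\coloneqq Ax^{(k+1)}-b+\bar s^{(k)},\qquad
\lambda^{(k+1)}\coloneqq\widehat\lambda^{(k)}+\rho^{(k)}r^{(k+1)},\qquad
\widehat\lambda^{(k+1)}\coloneqq\cP_\Gamma(\lambda^{(k+1)}),\\
u^{(k+1)}\coloneqq\|r_1^{(k+1)}\|+\|r_2^{(k+1)}\|,\qquad
\rho^{(k+1)}\coloneqq\begin{cases}\rho^{(k)}&\text{if }u^{(k+1)}\le\tau u^{(k)},\\ \gamma\rho^{(k)}&\text{otherwise.}\end{cases}
\end{gather*}
\EndFor
\end{algorithmic}
\end{algorithm}

We call the inequality $u^{(k+1)}\le\tau u^{(k)}$ \emph{the test}. The sequence $\{\rho^{(k)}\}$ is bounded if the test fails only finitely often, and tends to infinity otherwise. We write $t_k\coloneqq1/\eta^{(k)}$. The optimality condition of Step~2 is
\begin{equation}\label{eq:kkt}
-A^\top\lambda^{(k+1)}\in\partial f(x^{(k+1)}).
\end{equation}

The \emph{free run} is obtained by omitting the projection, so that $\widehat\lambda^{(k)}=\lambda^{(k)}$ for all $k\ge0$. Its residuals and multipliers are uniquely determined, because the penalty term is strictly convex in $Ax$. If its multipliers are bounded, it coincides with Algorithm~\ref{alg} whenever $\Gamma$ contains a large enough ball about the origin. This is the meaning of ``for sufficiently large $\Gamma$'' below. The radius may depend on the problem, the parameters, and the initial values.

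Several results concern geometric weights, which are the ones used in~\cite{YYY}.

\begin{assumption}\label{as:geom}
There is $\beta>1$ such that $\eta^{(k)}=\eta^{(0)}\beta^k$ for all $k$.
\end{assumption}

\subsection{A lower bound on the growth of the weights}
The first theorem holds for arbitrary weights and an arbitrary safeguard $\Gamma$.

\begin{theorem}\label{thm:lower}
Let $f$ be strongly convex, and let Assumption~\ref{as:conflict} hold. If $\{\rho^{(k)}\}$ is bounded, then there is $c>0$ such that $\eta^{(k)}\ge c\tau^{-k}$ for all $k$.
\end{theorem}
\begin{proof}
The test is eventually always passed, so $r^{(k)}=O(\tau^k)$. For $k\ge1$ we have $\widehat\lambda^{(k)}\in\Gamma$, and hence $\|\widehat\lambda^{(k+1)}-\lambda^{(k+1)}\|\le\rho^{(k)}\|r^{(k+1)}\|$. It follows that
\[
\lambda^{(k+2)}-\lambda^{(k+1)}=(\widehat\lambda^{(k+1)}-\lambda^{(k+1)})+\rho^{(k+1)}r^{(k+2)}=O(\tau^k).
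\]
By~\eqref{eq:kkt} and strong convexity, $x^{(k+2)}-x^{(k+1)}=O(\tau^k)$. Since $\bar s^{(k)}=r^{(k+1)}+b-Ax^{(k+1)}$, we get $\bar s^{(k+1)}-\bar s^{(k)}=O(\tau^k)$. Summation gives $\bar s^{(k)}-s^*=O(\tau^k)$, and Lemma~\ref{lem:sat} yields $1/\eta^{(k)}=O(\tau^k)$.
\end{proof}

For twice continuously differentiable objectives, the growth of the penalty parameter can be found exactly.

\begin{theorem}\label{thm:law}
Let $f\colon\R^n\to\R$ be strongly convex and of class $C^2$, and let Assumptions~\ref{as:conflict} and~\ref{as:geom} hold. Then the multipliers of the free run are bounded. In the free run, and hence for sufficiently large $\Gamma$, the following hold.
\begin{itemize}
\item[(a)] If $\beta>1/\tau$, then $\{\rho^{(k)}\}$ is bounded.
\item[(b)] If $1/(\gamma\tau)<\beta<1/\tau$, then the test eventually fails at exactly every second iteration, and $\rho^{(k)}=\Theta(\gamma^{k/2})$.
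\item[(c)] If $\beta<1/(\gamma\tau)$, then the test eventually fails at every iteration, and $\rho^{(k)}=\Theta(\gamma^k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $E$ be the range of $A$, so that $\cS=b+E$. Define $Y(\lambda)\coloneqq b-A(\nabla f)^{-1}(-A^\top\lambda)$. Its derivative has the form $A\nabla^2f(x)^{-1}A^\top$ and is positive definite on $E$. Thus $Y$ is monotone, and it is injective on $\lambda^{(0)}+E$. It maps this affine space onto $\cS$, because it is constant along $E^\perp$ and every shifted problem with a shift in $\cS$ has a Lagrange multiplier. Its inverse $G\colon\cS\to\lambda^{(0)}+E$ is therefore of class $C^1$, with derivative invertible on $E$.

In the free run, $r^{(k+1)}\in E$, so~\eqref{eq:kkt} gives
\begin{equation}\label{eq:G}
\lambda^{(k+1)}=G(\bar s^{(k)}-r^{(k+1)}).
\end{equation}
Monotonicity gives $(\lambda^{(k)}-\lambda^{(k+1)})^\top(\lambda^{(k+1)}-G(\bar s^{(k)}))\ge0$, and hence $\|\lambda^{(k+1)}-G(\bar s^{(k)})\|\le\|\lambda^{(k)}-G(\bar s^{(k)})\|$. By Lemma~\ref{lem:analytic}, $\bar s^{(k)}=s^*+t_kw+O(t_k^2)$ with $0\ne w\in E$. Therefore $\|\lambda^{(k+1)}-G(s^*)\|\le\|\lambda^{(k)}-G(s^*)\|+O(t_k)$, and the multipliers are bounded.

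Suppose that $\rho^{(k)}\to\infty$. Then $r^{(k+1)}=(\lambda^{(k+1)}-\lambda^{(k)})/\rho^{(k)}\to0$. Subtracting two consecutive instances of~\eqref{eq:G}, we obtain
\[
\rho^{(k)}r^{(k+1)}=H_k\bigl(\bar s^{(k)}-\bar s^{(k-1)}-r^{(k+1)}+r^{(k)}\bigr),
\]
where the averaged derivatives $H_k$ converge to $H\coloneqq G'(s^*)$. For $v_k\coloneqq\rho^{(k)}r^{(k+1)}/t_k$, this reads
\[
\bigl(I+H_k/\rho^{(k)}\bigr)v_k=H_k\bigl((1-\beta)w+\beta v_{k-1}/\rho^{(k-1)}+o(1)\bigr).
\]
The coefficient of $v_{k-1}$ tends to zero. So $\{v_k\}$ is bounded, and then $v_k\to(1-\beta)Hw\ne0$. Consequently,
\begin{equation}\label{eq:ratio}
\frac{u^{(k+1)}}{u^{(k)}}=\frac{\rho^{(k-1)}}{\rho^{(k)}}\Bigl(\frac1\beta+o(1)\Bigr).
\end{equation}
If $\beta>1/\tau$, this contradicts $\rho^{(k)}\to\infty$, which proves~(a). If $\beta<1/\tau$, then $\rho^{(k)}\to\infty$ by Theorem~\ref{thm:lower}, so~\eqref{eq:ratio} holds. For large $k$, a passed test is then followed by a failure. A failure is followed by a pass if $1/(\gamma\beta)<\tau$, and by another failure if $1/(\gamma\beta)>\tau$. This proves~(b) and~(c).
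\end{proof}

\subsection{Boundedness for piecewise linear-quadratic problems}
A function is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

\begin{assumption}\label{as:plq}
The function $f$ is piecewise linear-quadratic, and a hierarchically optimal solution exists.
\end{assumption}

The multiplier need no longer be a function of the shift, so the preceding proof does not apply. An upper estimate of the residual is also not enough, since the test can fail after an unusually small residual. We will therefore identify the leading term of the residual.

Call a maximal monotone mapping $T\colon\R^m\rightrightarrows\R^m$ \emph{polyhedral} if its graph is a finite union of polyhedra, and \emph{conical} if this graph is also a cone. The values of a polyhedral mapping are convex finite unions of polyhedra, hence polyhedra. We use two standard properties.
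\begin{itemize}
\item[(T1)] The domain of $T$ is closed. If $T(w)\ne\emptyset$, there is $c>0$ such that $\dist(\mu,T(w))\le c\|y-w\|$ whenever $y$ is close to $w$ and $\mu\in T(y)$~\cite{Robinson}. If $T$ is conical and $w=0$, scaling extends this to all $y$.
\item[(T2)] For $p\in\gph T$, the set $\gph T-p$ agrees near the origin with the graph of a conical mapping $T'$, the \emph{tangent mapping} at $p$.
\end{itemize}
In~(T2), $\gph T'$ is the union of the tangent cones of the polyhedra containing $p$, and it is monotone by scaling. By Minty's theorem, $(y,\mu)\mapsto y+\mu$ is a homeomorphism of $\gph T$ onto $\R^m$. Hence the range of $I+T'$ is a cone containing a neighborhood of the origin, and $T'$ is maximal.

\begin{lemma}\label{lem:res}
Let $T$ be maximal monotone, $C\coloneqq T(w)\ne\emptyset$, $\rho>0$, and $\mu\in T(w+(z-\mu)/\rho)$. Then:
\begin{itemize}
\item[(a)] $\|z-\mu\|^2+\|\mu-\nu\|^2\le\|z-\nu\|^2$ for all $\nu\in C$, and in particular $\|z-\mu\|\le\dist(z,C)$;
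\item[(b)] $\|\mu-\cP_C(z)\|^2\le\dist(z,C)\dist(\mu,C)$.
\end{itemize}
\end{lemma}
\begin{proof}
Monotonicity gives $(z-\mu)^\top(\mu-\nu)\ge0$ for $\nu\in C$, which is~(a). For $\nu=\cP_C(z)$, the same inequality and the projection inequality give
$\|\mu-\nu\|^2\le(z-\nu)^\top(\mu-\nu)\le(z-\nu)^\top(\mu-\cP_C(\mu))$, and~(b) follows.
\end{proof}

After rescaling, the multipliers will follow the recursion in the next lemma, which is a rescaled form of Moreau's catching-up scheme~\cite{Moreau}. The proof is the usual Lyapunov argument for asymptotic pseudotrajectories~\cite{Benaim}.

\begin{lemma}\label{lem:sweep}
Let $C$ be a nonempty polyhedron, and let $\{\beta_k\}$ lie in a compact subset of $(1,\infty)$. If a bounded sequence satisfies $\nu_{k+1}=\cP_C(\beta_k\nu_k)+o(1)$, then it converges to a point of $C$.
\end{lemma}
\begin{proof}
Since $\dist(\nu_k,C)\to0$, we may replace $\nu_k$ by $\cP_C(\nu_k)$ and assume $\nu_k\in C$. Let $\nu\in C$, $\alpha>1$, and $\nu^+\coloneqq\cP_C(\alpha\nu)$. The projection inequality gives $(\alpha-1)\nu^\top(\nu^+-\nu)\ge\|\nu^+-\nu\|^2\ge0$, so $\|\nu^+\|^2\ge\|\nu\|^2+\|\nu^+-\nu\|^2$. Hence
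\begin{equation}\label{eq:lyap}
\|\nu_{k+1}\|^2\ge\|\nu_k\|^2+\|\nu_{k+1}-\nu_k\|^2-o(1).
\end{equation}
Moreover, $\nu^+=\nu$ exactly when $\nu$ lies in $F\coloneqq\{\nu\in C\colon\nu\in\cN_C(\nu)\}$. Each point of $F$ is the projection of the origin onto the affine hull of a face of $C$, so $F$ is finite. Along any subsequence with $\nu_{k+1}-\nu_k\to0$, all accumulation points of $\nu_k$ lie in $F$.

Suppose that $\|\nu_k\|$ does not converge. Choose $a$ strictly between its lower and upper limits such that no point of $F$ has norm $a$. There are infinitely many $k$ with $\|\nu_k\|\ge a>\|\nu_{k+1}\|$. Along these indices, \eqref{eq:lyap} gives $\nu_{k+1}-\nu_k\to0$, and so $\|\nu_k\|\to a$. This produces a point of $F$ of norm $a$, a contradiction.

Thus $\|\nu_k\|$ converges, and $\nu_{k+1}-\nu_k\to0$ by~\eqref{eq:lyap}. The accumulation points then form a connected subset of the finite set $F$, so there is only one.
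\end{proof}

\begin{proposition}\label{pro:modes}
Let $T$ be conical, let $\psi$ be real analytic near $0$ with $\psi(0)=0$, and let $t_k=t_0\beta^{-k}$ with $t_0>0$ and $\beta>\gamma>1$. Let $0<\rho_k\le\rho_{k+1}\le\gamma\rho_k$ and $\rho_k\to\infty$. Suppose that $\lambda_k\to0$ and, for all large $k$,
\begin{equation}\label{eq:incl}
\lambda_{k+1}\in T(\psi(t_k)-r_{k+1}),\qquad r_{k+1}\coloneqq(\lambda_{k+1}-\lambda_k)/\rho_k .
\end{equation}
Then one of the following holds:
\begin{itemize}
\item[(i)] there is $c>0$ such that $\|r_{k+1}\|\le c\|r_k\|/\rho_k$ for all large $k$;
\item[(ii)] $r_{k+1}/t_k^j$ converges to a nonzero vector for some integer $j\ge1$;
\item[(iii)] $\rho_kr_{k+1}/t_k^j$ converges to a nonzero vector for some integer $j\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
Consider the subspace
\[
L(T)\coloneqq\{w\in\R^m\colon T(y+\alpha w)=T(y)\text{ for all }y\in\R^m,\ \alpha\in\R\}.
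\]
We use induction on $m-\dim L(T)$. Replacing $\psi$ by its projection onto $L(T)^\perp$ preserves~\eqref{eq:incl}, so we assume that $\psi$ takes values in $L(T)^\perp$. Let $D\coloneqq T(0)$, which is a polyhedral cone, and put
\[
z_k\coloneqq\lambda_k+\rho_k\psi(t_k),\qquad y_{k+1}\coloneqq\psi(t_k)-r_{k+1}=(z_k-\lambda_{k+1})/\rho_k .
\]
By~(T1) and Lemma~\ref{lem:res}(a) with $w=0$, for large $k$ we have
\begin{equation}\label{eq:apriori}
\dist(\lambda_k,D)\le c\|y_k\|,\qquad\|y_{k+1}\|\le\frac{c}{\rho_k}\|y_k\|+\|\psi(t_k)\|.
\end{equation}
If $\psi\equiv0$, this is~(i). In particular, the base case $L(T)=\R^m$ is settled.

Otherwise, $\psi(t)=t^j(w+O(t))$ with $j\ge1$ and $w\notin L(T)$. Put $\delta_k\coloneqq t_k^j$ and $\kappa\coloneqq\beta^j$, and write $\psi(t_k)=\delta_k(w+g_k)$. Since $\gamma<\beta$, we have $\rho_kg_k\to0$. Since $\rho_k\to\infty$, the estimates~\eqref{eq:apriori} show that $y_{k+1}$, $r_{k+1}$, and $\dist(\lambda_{k+1},D)$ are all $O(\delta_k)$.

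\emph{Step 1: the scale $\rho_k\delta_k$.} Let $h_k\coloneqq\sum_{i\ge k}\rho_i\delta_i$. Consecutive terms of this series have ratios in $[1/\kappa,\gamma/\kappa]$. Hence it converges, and $\beta_k\coloneqq h_k/h_{k+1}$ lies in $[\kappa/\gamma,\kappa]\subset(1,\infty)$. From $\lambda_k=-\sum_{i\ge k}\rho_ir_{i+1}$ we get $\lambda_k=O(h_k)$. Thus $\dist(z_k,D)=O(h_k)$, whereas $\dist(\lambda_{k+1},D)=O(\delta_k)=o(h_k)$. Lemma~\ref{lem:res}(b) gives
\[
\lambda_{k+1}=\cP_D\bigl(\lambda_k+(h_k-h_{k+1})w\bigr)+o(h_k).
\]
Since $D$ is a cone, the bounded sequence $\nu_k\coloneqq w+\lambda_k/h_k$ satisfies $\nu_{k+1}=\cP_{w+D}(\beta_k\nu_k)+o(1)$. By Lemma~\ref{lem:sweep}, it has a limit $\nu$, and
\[
\frac{r_{k+1}}{\delta_k}=\frac{(\nu_{k+1}-w)-\beta_k(\nu_k-w)}{\beta_k-1}\longrightarrow w-\nu .
\]
If $\nu\ne w$, we obtain~(ii). From now on let $\nu=w$, so that $y_{k+1}/\delta_k\to w$.

\emph{Step 2: the scale $\delta_k$.} Put $\mu_{k+1}\coloneqq\lambda_{k+1}/\delta_k$ and $z_k'\coloneqq\kappa\mu_k+\rho_kg_k$. As $T$ is conical,
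\[
\mu_{k+1}\in T(y_{k+1}/\delta_k),\qquad y_{k+1}/\delta_k=w+(z_k'-\mu_{k+1})/\rho_k .
\]
By~(T1), the polyhedron $C\coloneqq T(w)$ is nonempty and $\dist(\mu_k,C)\to0$. Since $C$ is the sum of a polytope and a cone, $\dist(\kappa\mu,C)$ is bounded over $\mu\in C$. Hence $\dist(z_k',C)$ is bounded, and so is $\mu_{k+1}-\kappa\mu_k$, by Lemma~\ref{lem:res}(a). This means that $\lambda_{k+1}-\lambda_k=O(\delta_k)$. Summing and using $\lambda_k\to0$, we see that $\{\mu_k\}$ is bounded.

Lemma~\ref{lem:res}(b) and $\rho_kg_k\to0$ now give $\mu_{k+1}=\cP_C(\kappa\mu_k)+o(1)$. By Lemma~\ref{lem:sweep}, $\mu_k$ converges to some $\mu\in C$, and
\[
\rho_kr_{k+1}/\delta_k=\mu_{k+1}-\kappa\mu_k\longrightarrow(1-\kappa)\mu .
\]
If $\mu\ne0$, we obtain~(iii).

\emph{Step 3: removal of the leading term.} If $\mu=0$, then $(y_{k+1},\lambda_{k+1})/\delta_k$ converges to $p\coloneqq(w,0)\in\gph T$. Let $T'$ be the tangent mapping at $p$. By~(T2),
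\[
\lambda_{k+1}\in T'\bigl(\psi(t_k)-t_k^jw-r_{k+1}\bigr)\quad\text{for all large }k.
\]
This is~\eqref{eq:incl} for $T'$ and the curve $\psi(t)-t^jw$, with the same $\lambda_k$ and $r_k$. Clearly $L(T)\subset L(T')$. Moreover, for $d\in\gph T'$, $\alpha\in\R$, and small $\varepsilon>0$,
\[
p+\varepsilon(d+\alpha p)=(1+\varepsilon\alpha)\Bigl(p+\frac{\varepsilon}{1+\varepsilon\alpha}d\Bigr)\in\gph T .
\]
Hence $d+\alpha p\in\gph T'$, that is, $w\in L(T')$. Therefore $\dim L(T')>\dim L(T)$, and the induction hypothesis applies.
\end{proof}

We return to the algorithm. Let $\omega(s)\coloneqq\inf\{f(x)\colon Ax-b+s=0\}$. Under Assumption~\ref{as:plq}, $\omega$ is proper, convex, and piecewise linear-quadratic, and the infimum is attained for $s\in\cS$~\cite[11.16 and 11.32]{RW}. In particular, Step~2 has a solution. The subdifferential of such a function is polyhedral and is nonempty throughout its domain~\cite[10.21, 12.17, and 12.30]{RW}. Put $T_0(y)\coloneqq\partial\omega(s^*+y)$. Condition~\eqref{eq:kkt} and the subgradient inequality give
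\begin{equation}\label{eq:dual}
\lambda^{(k+1)}\in T_0(y^{(k+1)}),\qquad f(x^{(k+1)})=\omega(s^*+y^{(k+1)}),\qquad y^{(k+1)}\coloneqq\bar s^{(k)}-s^*-r^{(k+1)}.
\end{equation}
The next lemma is Rockafellar's argument for the proximal point method with summable errors~\cite{Rock}. A similar balance between penalty growth and data error is used in~\cite{AAS}.

\begin{lemma}\label{lem:fejer}
Let Assumptions~\ref{as:geom} and~\ref{as:plq} hold with $\beta>\gamma$. In the free run, $(y^{(k)},\lambda^{(k)})\to(0,\lambda^*)$ for some $\lambda^*\in T_0(0)$. For all $k$ and all $\lambda\in T_0(0)$,
\begin{equation}\label{eq:bound}
\|\lambda^{(k)}-\lambda\|\le\|\lambda^{(0)}-\lambda\|+\rho^{(0)}\sum_{i=0}^\infty\gamma^i\|\bar s^{(i)}-s^*\|<\infty .
\end{equation}
\end{lemma}
\begin{proof}
The series converges by Lemma~\ref{lem:analytic}. Put $z_k\coloneqq\lambda^{(k)}+\rho^{(k)}(\bar s^{(k)}-s^*)$, so that $y^{(k+1)}=(z_k-\lambda^{(k+1)})/\rho^{(k)}$. For $\lambda\in T_0(0)$, Lemma~\ref{lem:res}(a) gives
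\[
\|z_k-\lambda^{(k+1)}\|^2+\|\lambda^{(k+1)}-\lambda\|^2\le\bigl(\|\lambda^{(k)}-\lambda\|+\rho^{(0)}\gamma^k\|\bar s^{(k)}-s^*\|\bigr)^2 .
\]
This proves~\eqref{eq:bound}. It also shows that $\|\lambda^{(k)}-\lambda\|$ converges, and then that $y^{(k)}\to0$. Since $\gph T_0$ is closed, an accumulation point $\lambda^*$ of $\{\lambda^{(k)}\}$ lies in $T_0(0)$. Taking $\lambda=\lambda^*$ gives $\lambda^{(k)}\to\lambda^*$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:geom} and~\ref{as:plq} hold with $\beta>\max\{1/\tau,\gamma\}$. For sufficiently large $\Gamma$, the sequence $\{\rho^{(k)}\}$ is bounded, and both $\|Ax^{(k)}-b+s^*\|$ and $|f(x^{(k)})-\omega(s^*)|$ are $O(\tau^k)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:bound}, it suffices to treat the free run. Suppose that $\rho^{(k)}\to\infty$, and let $T$ be the tangent mapping of $T_0$ at $(0,\lambda^*)$. By~\eqref{eq:dual} and Lemmas~\ref{lem:analytic} and~\ref{lem:fejer}, Proposition~\ref{pro:modes} applies with $\lambda_k=\lambda^{(k)}-\lambda^*$, $\rho_k=\rho^{(k)}$, and $r_k=r^{(k)}$.

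In case~(i), $u^{(k+1)}\le\sqrt2\,c\,u^{(k)}/\rho^{(k)}$. In case~(ii), $u^{(k+1)}/u^{(k)}\to\beta^{-j}$. In case~(iii), $u^{(k+1)}/u^{(k)}=(\rho^{(k-1)}/\rho^{(k)})(\beta^{-j}+o(1))$. Since $\beta^{-j}<\tau$, the test is eventually always passed in each case. This is a contradiction.

Thus $\{\rho^{(k)}\}$ is bounded, and $r^{(k)}=O(\tau^k)$. Hence $Ax^{(k)}-b+s^*=-y^{(k)}=O(\tau^k)$. Finally, \eqref{eq:dual} gives $(\lambda^*)^\top y^{(k)}\le f(x^{(k)})-\omega(s^*)\le(\lambda^{(k)})^\top y^{(k)}$.
\end{proof}

Given $\tau$ and $\gamma$, call $\beta>1$ \emph{safe} if the weights $\eta^{(0)}\beta^k$ keep $\{\rho^{(k)}\}$ bounded for every problem satisfying Assumption~\ref{as:plq}, all initial values, and sufficiently large $\Gamma$. To show that a ratio is not safe, we can use the scalar problem
\begin{equation}\label{eq:scalar}
\mini_{x\in\R}\ f(x)\quad\text{subject to}\quad x=0\ \ \text{(first level)},\qquad x=1\ \ \text{(second level)},
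\end{equation}
with differentiable $f\colon\R\to\R$. It satisfies Assumption~\ref{as:conflict}, and $\bar s^{(k)}=b-A\xi_k$ with $\xi_k\coloneqq t_k/(1+t_k)$. By~\eqref{eq:kkt}, its free run satisfies, for $k\ge1$,
\begin{equation}\label{eq:rec}
f'(x^{(k+1)})-f'(x^{(k)})+2\rho^{(k)}(x^{(k+1)}-\xi_k)=0,\qquad u^{(k+1)}=2|x^{(k+1)}-\xi_k| .
\end{equation}

\begin{corollary}\label{cor:iff}
No $\beta\le1/\tau$ is safe. If $\gamma\tau\le1$, then $\beta$ is safe if and only if $\beta>1/\tau$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, only the first statement needs proof. Take~\eqref{eq:scalar} with $f(x)=\alpha x^2$ and $\alpha=\tau^3\rho^{(0)}$. Theorem~\ref{thm:lower} covers $\beta<1/\tau$, so let $\beta=1/\tau$. The free run has bounded multipliers by Theorem~\ref{thm:law}. Suppose that $\rho^{(k)}=\rho$ for all large $k$. Put $d_{k+1}\coloneqq x^{(k+1)}-\xi_k$ and $q\coloneqq\alpha/(\alpha+\rho)<\beta^{-3}$. Then~\eqref{eq:rec} gives
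\[
d_{k+1}=q(d_k+\xi_{k-1}-\xi_k)=q\bigl(d_k+(\beta-1)t_k-(\beta^2-1)t_k^2+O(t_k^3)\bigr).
\]
Solving this recursion yields $d_{k+1}=c_1t_k-c_2t_k^2+O(t_k^3)$, where $c_j\coloneqq q(\beta^j-1)/(1-q\beta^j)>0$. For large $k$, we thus have $d_k>0$ and $d_{k+1}-\tau d_k=c_2(\beta-1)t_k^2+O(t_k^3)>0$. So the test fails, a contradiction.
\end{proof}

\begin{remark}\label{rem:repair}
The restriction on the weights can be removed by changing the test. Let Assumption~\ref{as:plq} hold, suppose that $\lambda^{(k)}\in\Gamma$ for all $k$, and use the test $u^{(k+1)}\le\tau u^{(k)}+\sqrt{t_{k-1}}$ for $k\ge1$. Then $\{\rho^{(k)}\}$ is bounded for every nondecreasing $\eta^{(k)}\to\infty$. Indeed, suppose that $\rho^{(k)}\to\infty$. Lemmas~\ref{lem:analytic} and~\ref{lem:res}(a) give $\|y^{(k+1)}\|\le\dist(\lambda^{(k)},T_0(0))/\rho^{(k)}+O(t_k)\to0$. Then~(T1) gives $u^{(k+1)}\le\sqrt2\,c\,u^{(k)}/\rho^{(k)}+O(t_{k-1})$, so the new test is eventually always passed, a contradiction. Passing it from some point on still implies $u^{(k)}\to0$.
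\end{remark}

\section{Examples}
We first apply the results to the experiment of~\cite{YYY} and then show the limits of Theorem~\ref{thm:upper}. All three examples satisfy the assumptions of the convergence theorem in~\cite{YYY}.

\subsection{The network flow experiment}
In~\cite[Section~4]{YYY}, $A$ is the incidence matrix of a $20\times20$ grid with arcs in both directions, and $f(x)=\frac12\|x\|^2+\frac1{10}e^\top x$. In the infeasible instance, $b$ equals $1$ on the bottom row, $-\frac12$ on the top row, and $0$ elsewhere. The top row forms the second level. The parameters are
\[
\tau=0.1,\quad\gamma=5,\quad\beta=10/1.1,\quad\eta^{(0)}=\rho^{(0)}=1,\quad u^{(0)}=10^3,\quad\widehat\lambda^{(0)}=0,\quad\Gamma=[-10^6,10^6]^{400}.
\]

\begin{corollary}\label{cor:network}
On this instance, Algorithm~\ref{alg} eventually increases the penalty parameter at every second iteration, and $\rho^{(k)}=\Theta(5^{k/2})$.
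\end{corollary}
\begin{proof}
The grid is connected, so $\cS=\{s\colon e^\top s=10\}$. With $m_1=380$ and $m_2=20$, we find
\[
s^*=\bigl(0,\tfrac12e\bigr),\qquad\bar s(\eta)=\frac{(e,\eta e)}{2(19+\eta)},\qquad\|\bar s(\eta)-s^*\|=\frac{\sqrt{1900}}{19+\eta}<\frac{44}\eta .
\]
Assumption~\ref{as:conflict} holds because $s_1^*=0$ and $\cS$ contains a point with $s_2=0$. Since $Ae=0$, the set $T_0(0)$ consists of the solutions of $-AA^\top\lambda=b-s^*$, where $AA^\top$ is twice the Laplacian of the grid. One solution is constant on rows and decreases from $19/4$ on the top row to $-19/4$ on the bottom row in steps of $1/2$. Its norm is at most $95$. As $\gamma/\beta=0.55$, estimate~\eqref{eq:bound} gives $\|\lambda^{(k)}\|\le190+44/0.45<300$ in the free run. So the safeguard is never active. Finally, $1/(\gamma\tau)=2<\beta<10=1/\tau$, and Theorem~\ref{thm:law}(b) applies.
\end{proof}

This is consistent with~\cite[Table~2]{YYY}, where the run meets its tolerance and stops at $k=9$. The last four ratios $u^{(k+1)}/u^{(k)}$ in that table are about $0.032$, $0.033$, $0.037$, and $0.047$, so they are already rising. By Theorem~\ref{thm:upper}, any $\beta>10$ would keep the penalty parameter bounded.

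\subsection{Divergence sustained by a large penalty factor}
In Theorem~\ref{thm:law}(a), the factor $\gamma$ plays no role. For nonsmooth objectives it does. In the next example, each increase of the penalty parameter pulls the multiplier away from the boundary of a shrinking interval. The multiplier returns to that boundary, and the test fails again.

\begin{theorem}\label{thm:cycle}
Let $\gamma=\beta^3$ and $\beta^{-2}<\tau<\vartheta\coloneqq(\beta^2+1)/(\beta^2+\beta)$. There are a problem with a strongly convex piecewise linear-quadratic objective $f\colon\R^2\to\R$ and initial values such that, under Assumption~\ref{as:geom} and for sufficiently large $\Gamma$, the test fails at exactly every third iteration. Consequently, for every $\tau\le0.8$ and $\gamma>1$, the ratio $\beta=\gamma^{1/3}$ is not safe.
\end{theorem}
\begin{proof}
For a small $\varepsilon\in(0,1)$, let
\[
f(x)\coloneqq\varepsilon x_1^2+|x_1x_2|+\frac{x_2^2}\varepsilon,\qquad
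A_1\coloneqq\frac1{\sqrt{10}}\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
A_2\coloneqq\frac1{\sqrt{10}}\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.
\]
Let $b_1=0$, and define $b_2$ by $A_2^\top b_2=(5,4)/10$. The function $f$ is quadratic on each quadrant and is the maximum of two positive definite quadratic forms. For $x_1>0$,
\begin{equation}\label{eq:subdiff}
\partial f(x)=\bigl\{(2\varepsilon x_1-ax_2,\ 2x_2/\varepsilon-ax_1)\colon a\in[-1,1],\ -x_2\in\cN_{[-1,1]}(a)\bigr\}.
\end{equation}
We have $A^\top A=I$. The normal equations give $\bar s^{(k)}=b-A\bar x^{(k)}$, where
\[
\bar x^{(k)}=\frac{t_k\,(9+41t_k,\ 40t_k)}{(1+9t_k)(9+t_k)}=\Bigl(t_k+O(t_k^2),\ \tfrac{40}9t_k^2+O(t_k^3)\Bigr).
\]
In the free run, $p_k\coloneqq-A^\top\lambda^{(k)}$ therefore satisfies
\begin{equation}\label{eq:p}
p_{k+1}=p_k-\rho^{(k)}(x^{(k+1)}-\bar x^{(k)})\in\partial f(x^{(k+1)}),\qquad r^{(k+1)}=A(p_k-p_{k+1})/\rho^{(k)} .
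\end{equation}
Put $\zeta\coloneqq(\beta^2-1)/(\beta^2+1)$ and $z_k\coloneqq\frac{40}9\rho^{(k)}t_k$. Choose $\rho^{(0)}$ and $\lambda^{(0)}$ so that $z_0=\beta\zeta$ and $p_0=\beta t_0(2\varepsilon,-a_0)$ with $a_0\coloneqq1$, and let $u^{(0)}=1$. We first take $\varepsilon$ small and then $t_0$ small. The constants in $O(\cdot)$ below depend only on $\beta$ and $\varepsilon$.

\emph{One iteration.} Suppose that $z_k\in[\zeta/\beta,\beta\zeta]$ and $\|p_k\|\le3\beta t_k$. Monotonicity of $\partial f$ and~\eqref{eq:p} give
\[
\|x^{(k+1)}-\bar x^{(k)}\|\le\dist(p_k,\partial f(\bar x^{(k)}))/\rho^{(k)}=O(t_k^2).
\]
Hence $x^{(k+1)}=(t_k,0)+O(t_k^2)$. By~\eqref{eq:subdiff}, there is $a_{k+1}\in[-1,1]$ such that
\[
p_{k+1}=t_k(2\varepsilon,-a_{k+1})+O(t_k^2),\qquad-x_2^{(k+1)}\in\cN_{[-1,1]}(a_{k+1}).
\]
In particular, $\|p_{k+1}\|\le3t_k=3\beta t_{k+1}$. These estimates thus persist, with the same constants, as long as $z_k$ stays in $[\zeta/\beta,\beta\zeta]$. The second coordinate of the recursion in~\eqref{eq:p} reads $\beta a_k-z_k-a_{k+1}+O(t_k)=-\rho^{(k)}x_2^{(k+1)}/t_k$, and so
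\begin{equation}\label{eq:a}
a_{k+1}=\cP_{[-1,1]}\bigl(\beta a_k-z_k+O(t_k)\bigr).
\end{equation}
Each column of $A_1$ and $A_2$ has norm $1/\sqrt2$. With $v_k\coloneqq|\beta a_k-a_{k+1}|$, the formula for $r^{(k+1)}$ gives
\begin{equation}\label{eq:u}
\Bigl|\frac{\rho^{(k)}u^{(k+1)}}{\sqrt2\,t_k}-v_k\Bigr|\le2\varepsilon(\beta-1)+O(t_k).
\end{equation}

\emph{The cycle.} We use the relations
\[
0<\beta(1-\zeta)<1,\qquad\beta^2(1-\zeta)-\zeta=1,\qquad\frac{\beta-1}{\beta\zeta}=\vartheta,\qquad\beta-\frac\zeta\beta>1,
\]
of which the last is equivalent to $\vartheta>\beta^{-2}$. We claim that the run follows this table.
\[
\begin{array}{c|ccccc|l}
k\bmod3&z_k&a_k&a_{k+1}&v_k&u^{(k+1)}/u^{(k)}&\text{test}\\\hline
0&\beta\zeta&1&\beta(1-\zeta)&\beta\zeta&\beta^{-4}/\vartheta&\text{passed}\\
1&\zeta&\beta(1-\zeta)&1&\zeta&\beta^{-2}&\text{passed}\\
2&\zeta/\beta&1&1&\beta-1&\vartheta&\text{failed}
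\end{array}
\]
Here $z_k$ is exact, and so is $a_k$ in the first row. The other values of $a_k$, $a_{k+1}$, and $v_k$ hold up to $O(t_k)$. For $k\ge1$, the ratios hold up to an error that is uniformly as small as we wish.

The claim follows by induction on $k$. In each row, $a_{k+1}$ and $v_k$ come from~\eqref{eq:a}. In the last row, the argument of the projection exceeds $1$. Hence $a_{k+1}=1$ exactly, and errors do not carry over to the next cycle. By~\eqref{eq:u}, the ratio $u^{(k+1)}/u^{(k)}$ is close to $\rho^{(k-1)}v_k/(\beta\rho^{(k)}v_{k-1})$, which gives the listed values. Since $\beta^{-4}/\vartheta<\beta^{-2}<\tau<\vartheta$, the tests have the stated outcomes. For $k=0$, the test is passed because $u^{(1)}=O(t_0^2)$. A passed test divides $z_k$ by $\beta$, and a failed one multiplies it by $\gamma/\beta=\beta^2$. This gives the next row and completes the induction.

Since $\lambda^{(k)}-\lambda^{(0)}=A(p_0-p_k)$, the multipliers are bounded, which proves the first assertion. For the second, note that $\vartheta>0.8$ because $\beta^2-4\beta+5>0$. If $\tau\le\beta^{-2}$, then $\beta<1/\tau$ and Corollary~\ref{cor:iff} applies instead.
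\end{proof}

For instance, with the common choice $\tau=1/2$ and $\gamma=10$, the ratio $\beta=10^{1/3}$ exceeds $1/\tau$ but is not safe.

\subsection{Smooth convex objectives}
Consider~\eqref{eq:scalar} with $0\le f''\le1$. If the exact shift were used throughout, that is, $\xi_k=0$, then~\eqref{eq:rec} would give $u^{(k+1)}\le u^{(k)}/(1+2\rho^{(k)})$, and the penalty parameter would be bounded. With approximate shifts, no choice of weights retains this guarantee.

A \emph{weight rule} chooses $\eta^{(k)}$ as a function of the iterates and multipliers produced before iteration $k$, so that $\{\eta^{(k)}\}$ is nondecreasing and tends to infinity in every run. Every prescribed sequence in Algorithm~\ref{alg} is such a rule.

\begin{theorem}\label{thm:smooth}
Fix $\tau$, $\gamma$, $\Gamma$, initial values with $\widehat\lambda^{(0)}$ in the interior of $\Gamma$, and a weight rule. There is a $C^\infty$ function $f\colon\R\to\R$ with $0\le f''\le1$ for which Algorithm~\ref{alg}, applied to~\eqref{eq:scalar}, has $\rho^{(k)}\to\infty$.
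\end{theorem}
\begin{proof}
Choose $\delta\in(0,1]$ such that $\Gamma$ contains the ball of radius $\delta$ about $\widehat\lambda^{(0)}$. We use only smooth functions with $0\le f''\le\delta$ and $f'(1)=-A^\top\widehat\lambda^{(0)}$. With $x^{(0)}\coloneqq1$, the free run then satisfies~\eqref{eq:rec} for all $k\ge0$.

The left-hand side of the recursion is strictly increasing in $x^{(k+1)}$. By induction, $\xi_k\le x^{(k+1)}\le x^{(k)}$, and $u^{(k+1)}=0$ exactly when $f'$ is constant on $[\xi_k,x^{(k)}]$. The sequence $\{x^{(k)}\}$ converges, and its limit is $0$ by~\eqref{eq:rec}. Iterations $0,\dots,k$ depend only on the restriction of $f'$ to $[\xi_k,1]$. Also, $\lambda^{(k)}-\lambda^{(0)}=\frac12(f'(1)-f'(x^{(k)}))e$ has norm at most $\delta$, so the safeguard is never active.

Let $f_0$ be linear and $k_0\coloneqq0$. Suppose that $f_i$ and $k_i$ are given, with $f_i''=0$ near $0$. In the run for $f_i$, we have $u^{(k)}=0$ and $x^{(k)}=\xi_{k-1}$ for all large $k$. Choose such an index $k=k_{i+1}>k_i$ with $\xi_k<\xi_{k-1}$. Take a nonzero smooth $\varphi_i\ge0$ supported in $(\xi_k,\xi_{k-1})$, whose derivatives of orders $0,\dots,i$ are bounded in absolute value by $2^{-i-1}\delta$. Define $f_{i+1}$ by $f_{i+1}''=f_i''+\varphi_i$ and $f_{i+1}=f_i$ on $[\xi_{k-1},\infty)$.

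This modification changes neither iterations $0,\dots,k-1$ nor $\eta^{(k)}$. It gives $u^{(k+1)}>0=u^{(k)}$, so the test fails at iteration $k_{i+1}$. All later modifications leave the function unchanged on $[\xi_k,\infty)$ and therefore preserve this failure. The functions $f_i$ converge, locally uniformly with all derivatives, to a function $f$ with $0\le f''\le\delta$. For this $f$, the test fails at every iteration $k_i$ with $i\ge1$.
\end{proof}

\section{Conclusion}
Convergence of the method of~\cite{YYY} needs only weight ratios that increase to infinity, but boundedness of its penalty parameter depends on their speed. With exact subproblem solutions and a sufficiently large safeguard, the threshold for geometric weights is $1/\tau$ in two settings: strongly convex $C^2$ objectives with conflicting levels, and the whole piecewise linear-quadratic class when $\gamma\tau\le1$. For general smooth convex objectives, no weight rule guarantees boundedness.

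Two questions remain open. For $\gamma\tau>1$ and $\tau\le0.8$, the supremum of the ratios that are not safe lies between $\max\{1/\tau,\gamma^{1/3}\}$ and $\gamma$, and we do not know its value. We have also not studied which inexact stopping rules for the subproblems preserve Theorem~\ref{thm:upper}.

\end{document}
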